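# A Square-Root Law for Recovering Latent Customer Factors in the Low-rank Tensor Block Hazard Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor block hazard model of Gao, Zhang and Yang infers latent customer factors from churn records. We determine how accurately this can be done when the rest of the model is known and is as favorable as possible. Let the factor be uniform on the unit ball of $\mathbb R^d$ with $d\ge2$, let the link be logistic, and let the logits have slope at most $\alpha$ in the factor. Over all horizons, temporal factors and estimators, the smallest mean squared error is $d/(d+\alpha)$ up to absolute constants. For fixed $d$, this is the square root of the order $\alpha^{-2}$ allowed by Fisher information. When $d\to\infty$ and $\alpha/d\to s\in(0,\infty)$, the smallest error converges to $2/(1+\sqrt{1+4s^2})$. For fixed $d$ and $m<d$ lifetimes per customer, the best order remains $\alpha^{-1}$ if the hazards are fixed in advance, and is $\alpha^{-2+2^{1-m}}$ if they may depend on earlier lifetimes. The order $\alpha^{-2}$ is first reached at $m=d$. The lower bounds hold at every value of the shared parameters. The matching examples use horizons that grow exponentially with $d$.

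## 1 Introduction

A firm that tailors its retention offers must know how its customers differ, and covariates record only part of that difference. Gao, Zhang and Yang (2024), hereafter GZY, propose to learn the rest from churn histories. They place a low-rank block structure on the customer × time × treatment tensor of retention logits and estimate it by 1-bit tensor completion. For $N$ customers and $T$ periods, their Theorem 5.1 states an error bound of order $(N\vee T)/(NT)$, up to logarithms and model constants.

Two features make the limits of this approach unclear. Firstly, a churn record has $T$ binary entries but contains at most one event. Secondly, a worst-case analysis can be decided by uninformative parameters, such as those under which nearly everyone leaves at once. Favorable temporal factors might do much better: a long horizon offers many possible churn times, and different periods can respond to different coordinates of the customer factor.

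We therefore study the best case. The analyst knows every shared parameter, and we minimize the error over those parameters as well as over estimators. Let $d$ be the dimension of the latent factor and $\alpha$ the largest slope of a logit in that factor. For the logistic link and factors uniform on the unit ball, we make four contributions.

1) **Square-Root Law.** For $d\ge2$ the best squared error is of order $d/(d+\alpha)$, whereas for $d=1$ it is of order $\alpha^{-2}$ when $\alpha\ge1$. The lower bound extends to other links and to smooth compactly supported factor distributions (Theorem 1).

2) **Limits of Tensor Recovery.** For $d\ge2$ and every well-conditioned choice of shared parameters, the squared error per tensor entry is at least of order $\alpha^2/(d+\alpha)$, whatever $N$ and $T$ are. An example attains this order (Corollary 2).

3) **Exact High-Dimensional Risk.** We find the limit of the best error when $\alpha/d$ and $(\log T)/d$ converge (Theorem 3).

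4) **Returning Customers.** For fixed $d$ and any fixed number of lifetimes, we find the exponent of $\alpha$, with and without adaptation (Theorem 4).

## 2 Related Work

Minimax bounds for 1-bit completion are given by Davenport et al. (2014) for matrices and by Wang and Li (2020) for tensors. There, the set of observed entries does not depend on the outcomes. In churn data, the first zero ends the record. Han and Shah (2025) also use low rank for counterfactual survival analysis, but each of their units is a group that supplies many event times.

Elbers and Ridder (1982) and Honoré (1993) study identification of duration models with unobserved heterogeneity, from one spell and from several. Liu (2026) derives sharp identified sets for features of individual hazards. Our question remains after identification is granted: how well can one customer be located within a known population?

The closest quantitative tool is the van Trees inequality (Gill and Levit, 1995), which Barnes, Han and Özgür (2020) combine with bounds on the trace of the Fisher information of restricted observations. For one logistic lifetime that trace is at most $\alpha^2$, which gives a lower bound of order $\alpha^{-2}$ under a smooth prior. We improve this to the sharp order $\alpha^{-1}$.

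Several ingredients are classical. Lemma A.1 is a quantitative, smooth form of the fact that intersecting a set with a halfspace cannot increase its perimeter. Our example uses the square-root spacing familiar from polytope approximation (Dudley, 1974), and successive removal of pieces from a ball also appears in Kupavskii and Pach (2026). Theorem 3 uses random spherical codes and a blowing-up argument in the spirit of Ahlswede, Gács and Körner (1976).

## 3 Basic setup

### 3.1 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. The class $C_c^1$ consists of continuously differentiable functions with compact support, and $V(q)=\int|\nabla q|$ is the total variation of $q$. The letter $C$ denotes absolute constants. Unless stated otherwise, $f(x)=1/(1+e^{-x})$.

### 3.2 Hazard model and assumptions

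In the model of GZY, customer $i$, if still present under treatment $l\in[L]$, stays through period $t$ with probability $f(\theta_{i,t,l})$. The parameter tensor is

$$\Theta=\mathcal S\times_1U_1\times_2U_2\times_3M,$$

where $U_1$ holds $r_1$ customer factors, $U_2$ holds $r_2$ temporal factors, and $M$ assigns the treatments to $r_3$ blocks.

Each entry is linear in a row of $U_1$. We split that row into a known part, such as a constant or a function of covariates, and a latent part $u_i$ of dimension $d\le r_1$. Then

$$\theta_{i,t,l}=a_{i,t,l}+\langle b_{t,l},u_i\rangle. \tag{1}$$

We assume the following.

- **B1) (Latent Factors)** The $u_i$ are independent and uniform on $\mathbb B$, and are independent of covariates and treatments. Given all of these, different customers have independent lifetimes.
- **B2) (Bounded Slopes)** $|b_{t,l}|\le\alpha$ for all $t$ and $l$.
- **B3) (Known Shared Parameters)** The analyst knows $a$ and $b$. For each customer, the analyst observes the assigned treatment and the churn period $\tau_i\in[T+1]$, where $T+1$ means retention to the end.

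GZY use $\alpha$ for a bound on the logits themselves. Such a bound, if valid throughout $\mathbb B$, implies B2. Withholding shared parameters, or censoring in a way that carries no further information about $u_i$, can only increase the error.

### 3.3 Best attainable risk

For one customer, a *design* is a sequence of affine functions $\theta_t(u)=a_t+\langle b_t,u\rangle$, $t\in[T]$, with $|b_t|\le\alpha$. Set $S_t(u)=\prod_{k\le t}f(\theta_k(u))$. Then

$$\mathbb P(\tau=t\mid u)=S_{t-1}(u)-S_t(u)\quad(t\le T),\qquad \mathbb P(\tau=T+1\mid u)=S_T(u).$$

Every treatment in (1) gives a design, as does every schedule of treatments over time. For $u$ uniform on $\mathbb B$, define

$$R(d,\alpha,T)=\inf_{\text{designs}}\ \inf_{\hat u}\ \mathbb E|\hat u(\tau)-u|^2 .$$

This is nonincreasing in $T$, since extra periods can be ignored.

## 4 Algorithm

The following design sweeps the ball from the outside in.

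> **Algorithm 1: Inward sweep**
>
> **Input:** dimension $d$, slope $\alpha$, radius $\varrho$.
>
> 1. Set $h=12d/\alpha$ and $J=\lceil\varrho/h\rceil$.
> 2. For each $j\in[J]$, choose a maximal $j^{-1/2}$-separated subset $\Omega_j$ of the unit sphere.
> 3. Visit the layers in the order $j=J,J-1,\dots,1$. In layer $j$, use one period for each $\omega\in\Omega_j$, with logit $\alpha(jh-\langle\omega,u\rangle)$.
>
> **Output:** $\hat u=jh\omega$ if the customer churns in period $(j,\omega)$, and $\hat u=0$ if the customer never churns.

Intuitively, each period removes a cap from the region occupied by the remaining customers. The cap has depth about $h$ but width about $\sqrt h$, so the squared error is about $h$. A region with sharp corners would offer narrower caps. However, cutting off a corner uses up perimeter, and our lower bound shows that there is too little perimeter to treat most customers in this way.

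## 5 Statistical theory

### 5.1 Sharp error for one lifetime

**Theorem 1.** *Let $d\ge2$ and $\alpha>0$.*

*(a) Let $u$ have a density $\pi\in C_c^1$. Let the link be any nondecreasing $C^1$ function into $[0,1]$ satisfying $f'\le\ell(1-f)$ at all values taken by the $\theta_t$ on the support of $\pi$. For every horizon, design and estimator,*

$$\mathbb E|\hat u-u|^2\ge\frac{(d-1)^2}{3V(\pi)\{V(\pi)+2\ell\alpha\}} .$$

*(b) For the logistic link and the uniform distribution,*

$$\frac{d}{12(d+2\alpha)}\le R(d,\alpha,T)\le\frac{Cd}{d+\alpha}.$$

*The lower bound holds for every $T$. The upper bound holds for $T\ge(9\alpha/d)^{d/2+1}$.*

The steepness constant of GZY is an admissible value of $\ell$. For $\alpha\ge d$, the design in part (b) has logits bounded by $14\alpha$ on $\mathbb B$. Bounding the logits in place of their slopes therefore leads to the same order.

**Corollary 2.** *Assume B1–B3 with $d\ge2$, and let $G=(TL)^{-1}\sum_{t,l}b_{t,l}b_{t,l}^{\top}$. Every estimator satisfies*

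$$\frac{\mathbb E\|\widehat\Theta-\Theta\|_F^2}{NTL}\ge\frac{d\,\lambda_{\min}(G)}{12(d+2\alpha)} .$$

*In particular, if $\lambda_{\min}(G)\ge\alpha^2/(\mu d)$, the error is at least $\alpha^2/\{12\mu(d+2\alpha)\}$.*

*Conversely, for any assignment of treatments to blocks and all sufficiently large $T$, there is a model with $r_1=r_2=d+1$ and $\mu=4$ in which an estimator has error at most $C\alpha^2/(d+\alpha)$.*

Since $\operatorname{tr}G\le\alpha^2$, a bounded $\mu$ says that all latent directions are about as active as they can be. Stronger heterogeneity can then reduce the relative error, but the absolute error grows at least linearly in $\alpha$.

The corollary also settles how Theorem 5.1 of GZY can be read. That bound involves a constant $p_{\min}$, which is a one-period conditional retention probability in their condition R1 and an unconditional one in their Table 1. Under the first reading the theorem cannot hold, as Appendix A.2 verifies. Under the second, $p_{\min}\le f(\|\Theta\|_{\max})^T$, so the bound grows exponentially in $T$ for bounded logits.

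### 5.2 Exact error in high dimension

Define

$$\Psi(s)=\frac{2}{1+\sqrt{1+4s^2}} .$$

**Theorem 3.** *Let $d\to\infty$, with $\alpha/d\to s\in(0,\infty)$ and $(\log T)/d\to\kappa\in[0,\infty]$. Then*

$$R(d,\alpha,T)\longrightarrow\max\{\Psi(s),\,e^{-2\kappa}\}.$$

The term $e^{-2\kappa}$ is the cost of having only $T+1$ possible outcomes. Once it falls below $\Psi(s)$, longer follow-up no longer lowers the limit.

For comparison, the van Trees bound under the prior $N(0,I/d)$ is $1/(1+s^2)$. At $s=1$ it gives $1/2$, while $\Psi(1)=(\sqrt5-1)/2$. For large $s$ it behaves like $s^{-2}$, while $\Psi(s)\sim s^{-1}$.

### 5.3 Sharp error for several lifetimes

Suppose a customer returns and is observed for $m$ lifetimes. The factor $u$ stays the same, and each lifetime uses its own design and fresh randomness. The designs are *fixed* if all are chosen in advance, and *sequential* if each may depend on the earlier churn times. Let $R_m^{\rm fix}$ and $R_m^{\rm seq}$ be the corresponding best risks over all finite horizons, again for the logistic link and uniform $u$.

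**Theorem 4.** *Fix $d,m\ge1$. For $\alpha\ge1$, up to constants depending only on $d$ and $m$,*

$$R_m^{\rm fix}\asymp\begin{cases}\alpha^{-1},&m<d,\\ \alpha^{-2},&m\ge d,\end{cases}\qquad\quad R_m^{\rm seq}\asymp\begin{cases}\alpha^{-2+2^{1-m}},&m<d,\\ \alpha^{-2},&m\ge d.\end{cases}$$

With fixed designs, extra lifetimes leave the exponent unchanged until there is one for each latent dimension. With sequential designs, the exponents are $1,\,3/2,\,7/4,\dots$, and they reach $2$ at the same point.

## 6 Discussion

We have determined the accuracy with which churn times can reveal latent customer factors under the most favorable shared parameters. The lower bounds apply to every estimator. The upper bounds show that they cannot be raised, but use known shared parameters and long horizons, and are not proposed as retention programs.

The results concern heterogeneity that covariates leave unexplained. They impose no restriction when the factors are functions of observed covariates, as in the simulations of GZY. They also do not address average retention curves or treatment clustering. Two questions remain open here: the leading constant for fixed $d$ as $\alpha\to\infty$, and the analogue of Theorem 3 for several lifetimes.

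## Appendix A: Proofs

Lemmas are stated where they are first needed and proved in Section A.5.

### A.1 Proof of Theorem 1

Given a design and a nonnegative $q\in C_c^1$, put

$$q_t=qS_t,\qquad p_t=q_{t-1}-q_t\quad(t\le T),\qquad p_{T+1}=q_T .$$

Choose unit vectors $e_t$ with $b_t=|b_t|e_t$. The choice is arbitrary if $b_t=0$ or $t=T+1$. Let $\Pi_t$ be the orthogonal projection onto $e_t^\perp$.

**Lemma A.1.** *In any dimension, for a link as in Theorem 1(a),*

$$\sum_{t=1}^{T+1}\int|\nabla p_t|\le V(q)+2\ell\alpha\int q, \tag{2}$$

$$\sum_{t=1}^{T+1}\int|\Pi_t\nabla p_t|\le\Big\{V(q)\Big(V(q)+2\ell\alpha\int q\Big)\Big\}^{1/2}. \tag{3}$$

**Lemma A.2.** *Let $p_t\in C_c^1(\mathbb R^d)$ be finitely many nonnegative functions of total mass one. Let $\Pi_t$ be orthogonal projections of rank $n\ge1$, and let $H=\sum_t\int|\Pi_t\nabla p_t|$. For any points $c_t$,*

$$\sum_t\int|u-c_t|^2p_t(u)\,du\ge\frac{n^2}{3H^2}.$$

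**Lemma A.3.** *Algorithm 1 uses at most $(9J)^{d/2+1}$ periods. For every $|u|\le\varrho$,*

$$\mathbb E(|\hat u-u|^2\mid u)\le Ch(|u|+h).$$

*If $d=1$, the right side can be replaced by $Ch^2$.*

Take $q=\pi$, so that $p_t$ is the joint density of $u$ and $\{\tau=t\}$. Part (a) follows from (3) and Lemma A.2, with $n=d-1$ and $c_t=\hat u(t)$.

For the logistic link, $f'=f(1-f)$, so we may take $\ell=1$. The uniform density is the $L^1$ limit of radial $C^1$ densities that are constant on $\{|u|\le1-1/k\}$ and decrease to zero at $|u|=1$. Their total variations tend to the ratio of the surface area of $\mathbb B$ to its volume, which is $d$. Passing to the limit for a fixed design and estimator gives

$$R(d,\alpha,T)\ge\frac{(d-1)^2}{3d(d+2\alpha)}\ge\frac d{12(d+2\alpha)} .$$

For the upper bound, use $\hat u=0$ if $\alpha<d$. If $\alpha\ge d$, apply Lemma A.3 with $\varrho=1$, noting that $h\le12$ and $J\le\alpha/d$. ∎

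### A.2 Proof of Corollary 2

**Lower bound.** We may assume that $G$ is invertible. Project the $i$-th slice of $\widehat\Theta$ orthogonally onto the affine space of slices of the form (1), and let $\hat u_i$ be the resulting factor. Then

$$\sum_{t,l}(\hat\theta_{i,t,l}-\theta_{i,t,l})^2\ge TL\,\lambda_{\min}(G)\,|\hat u_i-u_i|^2 .$$

Condition on all covariates, all treatments and the other customers' lifetimes. By B1, $u_i$ is still uniform, and $\hat u_i$ is now a function of $\tau_i$. Apply Theorem 1(b) and sum over $i$.

**Upper bound.** Let Algorithm 1 with $\varrho=1$ use $T_0$ periods, and let $T\ge2dT_0$. In the remaining periods, set $a_t=0$ and let $b_t$ cycle through $\alpha$ times the coordinate vectors. Each coordinate occurs between $T/(4d)$ and $2T/d$ times. Hence the eigenvalues of $T^{-1}\sum_tb_tb_t^\top$ lie in $[\alpha^2/(4d),\,3\alpha^2/d]$.

Give $U_1$ the rows $(1,u_i^\top)$ and $U_2$ the rows $(a_t,b_t^\top)$. Give block $z$ the core slice $\operatorname{diag}(1,O_z)$, where the $O_z$ are distinct rotations. Then $G$ obeys the same eigenvalue bounds.

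A customer in block $z$ faces Algorithm 1 with the rotated factor $O_z^\top u_i$. Thus $u_i$ can be estimated with risk at most $Cd/(d+\alpha)$. Substituting the estimate into (1) gives an error per entry at most $3\alpha^2/d$ times this risk. ∎

**Comparison with Theorem 5.1 of GZY.** Take $d=2$, $a=0$, $L=32$ and $N=T$ even, with uniformly randomized treatments and no censoring. Use two equal blocks with labels $z_l\in\{1,2\}$. Let $b_{t,l}$ be $z_l(1,0)$ for odd $t$ and $z_l(0,1)$ for even $t$. Then $\alpha=2$ and $G=\frac54I$, so the expected error per entry is at least $5/144$.

Their conditions A1–A4, R3 and R4 hold, and R1 holds with $p_{\min}=f(-2)$. Since $N^{-1}\sum_iu_iu_i^\top\to I/4$, the incoherence bounds in R2 hold with $\mu_0=3$ with probability tending to one. With orthonormal factors we have $\|\mathcal S\|_F^2\le2NT\|\Theta\|_{\max}^2$. This gives the core bound in R2, because $2<32/(3^{3/2}\sqrt8)$.

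Their theorem would therefore make the error tend to zero in probability. After clipping the estimated entries to $[-2,2]$, it would also tend to zero in expectation, a contradiction.

### A.3 Proof of Theorem 3

Let $\gamma=N(0,I/d)$. We use a standard consequence of the Prékopa–Leindler inequality (Maurey, 1991; Ledoux, 2001, Chapter 2). If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, and measurable sets $A,B$ are at distance at least $r$, then

$$\nu(A)\,\nu(B)\le e^{-dr^2/4}. \tag{4}$$

For the lower bound, we turn an accurate lifetime experiment into an accurate multinomial logit experiment. The latter obeys the following bound.

**Lemma A.4.** *Let $u\sim\gamma$, and let $\theta_t$ be finitely many affine functions of slope at most $\alpha$. Given $u$, draw $\sigma$ with $\mathbb P(\sigma=t\mid u)\propto e^{-\theta_t(u)}$. Then $\mathbb E|u-c_\sigma|^2\ge\Psi(\alpha/d)$ for any points $c_t$.*

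Fix any sequence of designs and estimates $c_t=\hat u(t)$. By projection we may assume $c_t\in\mathbb B$. Fix $\varepsilon,\eta>0$ with $(\varepsilon+2\eta)^2<\Psi(s)$. Steps 1–3 show that, when $u\sim\gamma$,

$$\mathbb P(|u-c_\tau|\le\varepsilon)\le8/d\quad\text{for all large }d. \tag{5}$$

Suppose that (5) fails along a subsequence, and work along it.

#### Step 1

Call an outcome $t$ *good* if $\mathbb P(|u-c_t|\le\varepsilon\mid\tau=t)\ge1/d$. Then $\mathbb P(\tau\text{ is good})\ge7/d$.

Both $f$ and $1-f$ are log-concave, so (4) applies to each posterior. For good $t$ it gives

$$\mathbb P(|u-c_t|>\varepsilon+\eta\mid\tau=t)\le d\,e^{-d\eta^2/4}. \tag{6}$$

Among balls of a given radius, the centered one has the largest Gaussian measure. A good outcome therefore has probability at most $d\,\gamma(\varepsilon\mathbb B)$. Since $\varepsilon<1$, this is exponentially small, and eventually below $1/d$.

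Let $t^*$ be the first index with $\mathbb P(\tau\le t^*,\ \tau\text{ is good})\ge2/d$. This probability is at most $3/d$. Hence $\mathbb P(\tau>t^*)\ge4/d$, and in particular $t^*\le T$.

#### Step 2

Let $\mathcal G$ be the set of good $t\le t^*$, and define

$$Z(u)=\sum_{t\in\mathcal G}e^{-\theta_t(u)},\qquad F_v(u)=\sum_{t\in\mathcal G}e^{-\theta_t(u)}\,\mathbf 1\{|u-c_t|>v\}.$$

For the logistic link, $\mathbb P(\tau=t\mid u)=S_t(u)e^{-\theta_t(u)}$ when $t\le T$. Thus $\mathbb E\min(1,Z)\ge\mathbb P(\tau\in\mathcal G)\ge2/d$, and the set $A_1=\{Z\ge1/d\}$ has measure at least $1/d$.

Similarly, $\mathbb ES_{t^*}\ge4/d$, so $A=\{S_{t^*}\ge1/d\}$ has measure at least $1/d$. On $A$ we have $e^{-\theta_t(u)}\le d\,\mathbb P(\tau=t\mid u)$ for all $t\in\mathcal G$. By (6),

$$\int_AF_{\varepsilon+\eta}\,d\gamma\le d^2e^{-d\eta^2/4}.$$

By Markov's inequality, the set $A_2=\{u\in A:F_{\varepsilon+\eta}(u)\le2d^3e^{-d\eta^2/4}\}$ has measure at least $1/(2d)$.

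#### Step 3

Put $r=d^{-1/4}$, which is eventually below $\eta$. By (4), with probability tending to one, $u$ is within distance $r$ of both a point $u'\in A_1$ and a point $u''\in A_2$. The slope bound then gives

$$Z(u)\ge e^{-\alpha r}Z(u'),\qquad F_{\varepsilon+2\eta}(u)\le e^{\alpha r}F_{\varepsilon+\eta}(u'').$$

Since $\alpha r=O(d^{3/4})$, it follows that

$$\frac{F_{\varepsilon+2\eta}(u)}{Z(u)}\le2d^4e^{2\alpha r-d\eta^2/4}\longrightarrow0 .$$

Draw $\sigma\in\mathcal G$ as in Lemma A.4. The ratio above equals $\mathbb P(|u-c_\sigma|>\varepsilon+2\eta\mid u)$. The fourth moment of $|u-c_\sigma|$ is bounded, so

$$\limsup\mathbb E|u-c_\sigma|^2\le(\varepsilon+2\eta)^2<\Psi(s).$$

This contradicts Lemma A.4 and proves (5).

#### Step 4

By Stirling's formula, the uniform density on $\mathbb B$ is at most $C\sqrt d\,\{d/(2\pi e)\}^{d/2}$. This is at most $C\sqrt d$ times the density of $\gamma$ on $\mathbb B$. For uniform $u$, (5) therefore gives $\mathbb P(|u-c_\tau|\le\varepsilon)\to0$. Letting $\varepsilon^2\uparrow\Psi(s)$ yields $\liminf R\ge\Psi(s)$.

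Comparing volumes gives $\mathbb P(|u-c_\tau|\le v)\le(T+1)v^d$, which tends to zero for $v<e^{-\kappa}$. Hence $\liminf R\ge e^{-2\kappa}$ as well.

#### Step 5

It remains to prove the upper bound. If $\kappa=0$, take $\hat u=0$. Otherwise, choose $\rho\in(0,1)$ with $1-\rho^2>\max\{\Psi(s),e^{-2\kappa}\}$. Since $s^2\Psi(s)^2=1-\Psi(s)$, we have $\rho/(1-\rho^2)<s$.

Draw $\omega_1,\dots,\omega_T$ independently and uniformly from the unit sphere, and set $\theta_t(u)=\alpha(\rho-\langle\omega_t,u\rangle)$. Estimate $u$ by $\rho\omega_\tau$, or by $0$ if $\tau=T+1$.

Fix $u\in\mathbb B$ with $|u|\ge1-d^{-1/2}$, an event whose probability tends to one. Given $u$, the periods are independent and identically distributed trials. The cosine $X_t=\langle\omega_t,u\rangle/|u|$ has density $e^{o(d)}(1-x^2)^{(d-3)/2}$, and $\frac12e^{\min(0,y)}\le f(y)\le e^{\min(0,y)}$. Hence the joint density of $X_t=x$ and churn in one trial is

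$$\exp\{(d-3)\phi(x)+o(d)\},\qquad\phi(x)=s\min(0,x-\rho)+\tfrac12\log(1-x^2),$$

uniformly in $x$ and in such $u$.

The function $\phi$ is strictly concave. Its left derivative at $\rho$ is positive and its right derivative is negative, so $\rho$ is its unique maximizer. Laplace's method now gives two conclusions:

- The churn probability per trial is $(1-\rho^2)^{d/2}e^{o(d)}$. Since $1-\rho^2>e^{-2\kappa}$, churn occurs by period $T$ with probability tending to one.
- Given churn, $X_\tau\to\rho$ in probability.

Thus $|u-\hat u|^2\to1-\rho^2$ in probability, and also in mean because it is bounded. Some realization of the directions does at least as well as the average. Letting $1-\rho^2$ decrease to $\max\{\Psi(s),e^{-2\kappa}\}$ completes the proof. ∎

### A.4 Proof of Theorem 4

For the lower bounds we work with a density $\pi\in C_c^1$ and pass to the uniform distribution as in Section A.1. For a history $\mathbf t$ of churn times, let $p_{\mathbf t}$ be the joint density of $u$ and that history.

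#### Step 1: any number of lifetimes

Apply (2) with $q=p_{\mathbf t}$ after each history. Summing over histories of length $m$ gives $\sum_{\mathbf t}\int|\nabla p_{\mathbf t}|\le V(\pi)+2m\alpha$, even for sequential designs. Lemma A.2 with $n=d$ gives a lower bound of order $\alpha^{-2}$.

#### Step 2: fixed designs with $m<d$

Here $p_{\mathbf t}=\pi\prod_jP_j$, where $P_j=\mathbb P(\tau_j=t_j\mid u)$. Therefore

$$\nabla p_{\mathbf t}=\sum_j\nabla(\pi P_j)\prod_{k\ne j}P_k-(m-1)\nabla\pi\prod_kP_k .$$

Let $\Pi_{\mathbf t}$ be an orthogonal projection of rank $d-m$ that annihilates, for every $j$, the vector $e_{t_j}$ of design $j$. Each $P_k$ sums to one over $t_k$, so (3) gives

$$\sum_{\mathbf t}\int|\Pi_{\mathbf t}\nabla p_{\mathbf t}|\le m\sqrt{V(\pi)\{V(\pi)+2\alpha\}}+(m-1)V(\pi).$$

Lemma A.2 gives a lower bound of order $\alpha^{-1}$.

#### Step 3: sequential designs with $m<d$

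For each history of length $j$ we construct a projection $\Pi_{\mathbf t}$ of rank $d-j$, starting from the identity. Set $V_j=\sum_{\mathbf t}\int|\Pi_{\mathbf t}\nabla p_{\mathbf t}|$, where the sum is over these histories. Then $V_0=V(\pi)$.

Given $\mathbf t$, restrict $p_{\mathbf t}$ and the next design to a translate of the range of $\Pi_{\mathbf t}$. The restricted slopes are $\Pi_{\mathbf t}b_t$. They have length at most $\alpha$ and do not depend on the translate. Choose the corresponding unit vectors $e_t$ in that range, and define $\Pi_{(\mathbf t,t)}=\Pi_{\mathbf t}-e_te_t^\top$.

Apply (3) on each translate, integrate over the translates, and sum over $\mathbf t$. The total mass is one, so the Cauchy–Schwarz inequality gives

$$V_{j+1}\le\sqrt{V_j(V_j+2\alpha)}.$$

By induction, $V_m\lesssim\alpha^{1-2^{-m}}$. Lemma A.2 with $n=d-m$ gives a lower bound of order $\alpha^{-2+2^{1-m}}$.

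#### Step 4: upper bounds

If $m\ge d$, apply the one-dimensional case of Lemma A.3 to one coordinate in each of $d$ lifetimes. This gives risk $O(\alpha^{-2})$ with fixed designs. If $m<d$, a single lifetime already gives risk $O(\alpha^{-1})$.

For sequential designs, start with $\hat u_0=0$. In lifetime $j+1$, run Algorithm 1 on $u-\hat u_j$ with $\varrho=2$. Add its output to $\hat u_j$ and project onto $\mathbb B$ to obtain $\hat u_{j+1}$. By Lemma A.3 and Jensen's inequality, the risks $E_j=\mathbb E|\hat u_j-u|^2$ satisfy

$$E_0\le1,\qquad E_{j+1}\le Ch\big(\sqrt{E_j}+h\big).$$

Hence $E_m\lesssim\alpha^{-2+2^{1-m}}$. ∎

### A.5 Proof of Lemmas

#### Proof of Lemma A.1

For $t\le T$, define

$$w_t=\{1-f(\theta_t)\}\nabla q_{t-1},\qquad k_t=f'(\theta_t)\,|b_t|\,q_{t-1}\ge0 .$$

Put $w_{T+1}=\nabla q_T$ and $k_{T+1}=0$. Then $\nabla p_t=w_t-k_te_t$ for every $t$. Write

$$W=\sum_t\int|w_t|,\qquad K=\sum_t\int k_t,\qquad H=\sum_t\int|\Pi_tw_t|=\sum_t\int|\Pi_t\nabla p_t| .$$

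The condition on the link gives $k_t\le\ell\alpha p_t$, so $K\le\ell\alpha\int q$.

For $t\le T$ we have $\nabla q_t=f(\theta_t)\nabla q_{t-1}+k_te_t$, and hence

$$|\nabla q_t|\le|\nabla q_{t-1}|-|w_t|+k_t .$$

Integrating and telescoping gives $W\le V(q)+K$. The left side of (2) is at most $W+K$, which proves (2).

Since $p_t$ has compact support, $\int\nabla p_t=0$, so $\int\langle w_t,e_t\rangle=\int k_t$. The planar vectors $(\langle w_t,e_t\rangle,|\Pi_tw_t|)$ have length $|w_t|$, and their integrals sum to $(K,H)$. The triangle inequality gives $K^2+H^2\le W^2$. Therefore

$$H^2\le\{V(q)+K\}^2-K^2=V(q)\{V(q)+2K\},$$

which proves (3). ∎

#### Proof of Lemma A.2

Fix $v>0$, put $x=\Pi_t(u-c_t)$, and consider the Lipschitz vector field $x\min(1,v/|x|)$. It lies in the range of $\Pi_t$ and has length at most $v$. Its divergence is $n$ where $|x|<v$, and is $(n-1)v/|x|\ge0$ where $|x|>v$. Integration by parts gives

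$$n\int_{|u-c_t|\le v}p_t\le v\int|\Pi_t\nabla p_t| .$$

Summing over $t$ shows that the error is at most $v$ with probability at most $vH/n$. The mean squared error is thus at least

$$\int_0^{n/H}2v\,(1-vH/n)\,dv=\frac{n^2}{3H^2}.\qquad\blacksquare$$

#### Proof of Lemma A.3

By comparing volumes, a $v$-separated subset of a ball of radius $v'$ has at most $(1+2v'/v)^d$ points. The number of periods is therefore at most $J(1+2\sqrt J)^d\le(9J)^{d/2+1}$.

Rescale so that $h=1$, and write $u=r\omega_0$ with $|\omega_0|=1$ and $0\le r\le J$. For the period $(j,\omega)$, define

$$x=r-j,\qquad y=\tfrac12r|\omega-\omega_0|^2,\qquad D=|x|+y .$$

Its logit is $12d(y-x)$, and its squared error is $|u-j\omega|^2=x^2+2jy$. For the outcome of no churn, set $j=y=0$ and $x=r$, so that the error formula still holds. We show that $D$, evaluated at the observed outcome, has an exponential tail with absolute constants.

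*Late churn.* By maximality, layer $j$ contains a direction with $|\omega-\omega_0|^2\le1/j$. If $1\le j\le r-1$, then $x\ge1$, and this direction has

$$y\le\frac r{2j}\le\frac{1+x}2\le x .$$

A customer who reaches such a layer thus leaves during it with probability at least $1/2$. An outcome with $x>v$ requires surviving every layer in $[r-v,r-1]$, and there are at least $v-2$ of them. Hence $\mathbb P(x>v)\le2^{2-v}$.

*Counting periods.* Let $k\ge1$ be an integer. The periods with $D\le k$ lie in at most $2k+1$ layers, and each satisfies $j|\omega-\omega_0|^2\le4k^2$. Indeed, if $r\ge1$, the left side equals $2yj/r\le2k(1+k)$. If $r<1$, then $j\le k$ and the left side is at most $4k$. The number of these periods is therefore at most

$$(2k+1)(1+4k)^d\le(5k)^{2d}.$$

In particular, for an integer $n\ge1$, at most $(5n+5)^{2d}\le e^{5dn}$ periods have $n<D\le n+1$.

*Early churn.* If such a period has $x\le D/4$, then $y-x=D-2\max(x,0)\ge D/2$. Since $1-f(\theta)\le e^{-\theta}$, its churn probability is at most $e^{-6dn}$.

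An outcome with $D>k$ either has $x>k/4$ or is one of the periods just considered, with $n\ge k$. Hence

$$\mathbb P(D>k)\le2^{2-k/4}+\sum_{n\ge k}e^{-dn}\le2^{2-k/4}+2e^{-k},$$

and $\mathbb ED^2\le C$.

Since $j\le r+D$, the squared error is at most $3D^2+2ry$, whose mean is at most $C(1+r)$. If $d=1$, then $y\in\{0,2r\}$, so $2ry=y^2$ and the squared error is at most $4D^2$. Undoing the rescaling proves both claims. ∎

#### Proof of Lemma A.4

Let $Q_t(u)=\mathbb P(\sigma=t\mid u)$, and define

$$\bar b(u)=\sum_tQ_t(u)b_t,\qquad \mathcal I=\mathbb E|b_\sigma-\bar b(u)|^2 .$$

Then $\nabla\log Q_t=\bar b-b_t$ and $\operatorname{div}\bar b=-\sum_tQ_t|b_t-\bar b|^2$. Also, $\mathbb E|\bar b|^2+\mathcal I=\mathbb E|b_\sigma|^2\le\alpha^2$. Gaussian integration by parts and $\mathbb E|u|^2=1$ give

$$\mathcal I=-d\,\mathbb E\langle u,\bar b\rangle\le d\sqrt{\alpha^2-\mathcal I}.$$

Solving this quadratic inequality yields $1+\mathcal I/d^2\le1/\Psi(\alpha/d)$.

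The joint score $\xi=-d\,u+\bar b(u)-b_\sigma$ satisfies $\mathbb E|\xi|^2=d^2+\mathcal I$. A second integration by parts gives $\mathbb E\langle\xi,u-c_\sigma\rangle=-d$. By the Cauchy–Schwarz inequality,

$$\mathbb E|u-c_\sigma|^2\ge\frac{d^2}{d^2+\mathcal I}\ge\Psi(\alpha/d).\qquad\blacksquare$$
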